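# Criterion of validity for Transductive Confidence Machine that learns only from its errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Transductive Confidence Machine (the full conformal predictor) is known to stay calibrated under very sparse feedback, provided the choice of labelled examples does not depend on the data. We study teachers who react to the predictions and, in the extreme case, disclose a label only when the prediction was wrong. The training set is then, in general, neither representative nor exchangeable. We prove that nevertheless, for i.i.d. data and every nonconformity measure, the number of errors in the first $n$ steps is stochastically dominated by the binomial distribution that it has under full feedback. If such a teacher checks only the steps $n_1<n_2<\cdots$, with non-decreasing gaps, long-run validity is guaranteed if and only if $n_{2k}/n_k\to2$. We also find a necessary and sufficient condition for calibration under an arbitrary teacher who reacts to the current training set and discloses each label with probability bounded away from zero.

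## Contents

1. Introduction
2. Randomised TCM and leave-one-out averages
3. Error-driven TCM
4. Proof of the binomial bound
5. Proof that $n_{2k}/n_k\to2$ is sufficient
6. Proof that $n_{2k}/n_k\to2$ is necessary
7. Proof that $\Lambda_k/k\to0$ is sufficient
8. Proof that $\Lambda_k/k\to0$ is necessary

## 1 Introduction

A working prediction system is seldom told the labels of a random sample of its objects. More often it hears from its users when it has made a mistake. This paper asks what happens to the guarantees of Transductive Confidence Machine (TCM) when it is trained on such feedback.

Randomised TCM (rTCM) outputs a set of labels at a given significance level $\delta$. If the examples are i.i.d. and every label is disclosed, its errors are independent and each has probability $\delta$ [17]. The number of errors in $n$ steps therefore has the binomial distribution $\mathrm{Bin}(n,\delta)$, whatever nonconformity measure is used.

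Nouretdinov and Vovk [12] considered feedback given only at steps $n_1<n_2<\cdots$. They proved that all rTCMs are calibrated in probability exactly when $n_k/n_{k-1}\to1$; see also [14, 16]. Their schedule is fixed in advance. The disclosed examples are thus again i.i.d., and the machine can be compared with a "ghost" rTCM that receives them with full feedback.

This comparison breaks down when disclosure depends on the prediction. A machine that is told only its errors selects its own training set, and uses the selected examples to make the next selection. For a fixed real-valued score it is easy to see what happens: the training set fills with ever stranger examples, and errors become rare. Up to rounding, this is the percentile rule of the hiring problem, which retains of the order of $n^\delta$ items [11, 8].

A general TCM, however, may rank all its examples afresh whenever one is added. Its probability of error given the training set can be far from $\delta$ [12], and even close to 1 [4]. One might expect that a machine able to select its training set could keep itself in such bad states. Our main result, Theorem 1, shows that it cannot: every upper tail probability of the number of errors is at most its value under full feedback. Theorem 2 determines how often such a teacher must check the predictions. Theorem 3 characterises, among the reacting teachers whose probability of disclosure is bounded below, those who preserve exact long-run calibration.

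Other work on feedback loops and partial feedback obtains guarantees by changing the predictor. Weighted conformal prediction covers data selected by the learner [6, 13], but requires likelihood ratios and, in general, a sum over the orderings of the data. Adaptive conformal inference [7] achieves the right long-run frequency of errors on arbitrary sequences by moving the significance level, and there are related methods for intermittent or queried labels [18, 15]. For the unmodified predictor, the bounds of [3] are in terms of total variation distances from exchangeability, which need not be small here. Our results are about the unmodified predictor and assume no stability of the nonconformity measure.

We make no claim about the size of the prediction sets, which can be large under error-driven feedback. Unlike [12], we assume that labels are disclosed without delay.

## 2 Randomised TCM and leave-one-out averages

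The examples $z_n=(x_n,y_n)$ are drawn independently from a distribution $P$ on a measurable space $\mathbf Z=\mathbf X\times\mathbf Y$. A *bag* is a finite multiset of examples. We write $B+z$ and $C-v$ for adding and removing one copy of an example. Sums and counts over a bag respect multiplicity, and all functions are assumed measurable.

A *nonconformity measure* assigns a real score $\alpha(C,v)$ to each element $v$ of each bag $C$. Fix $\delta\in(0,1)$. Suppose the training bag at step $n$ is $B$. For a candidate label $y$, put $z=(x_n,y)$ and $C=B+z$. The rTCM excludes $y$ from its prediction when

$$
\#\{v\in C:\alpha(C,v)>\alpha(C,z)\}+\theta_n\,\#\{v\in C:\alpha(C,v)=\alpha(C,z)\}\le\delta|C|, \tag{1}
$$

where $\theta_n$ is a fresh uniform random number in $[0,1]$. An *error* is the exclusion of $y_n$, and $\mathrm{Err}_n$ is the number of errors in the first $n$ steps.

Let $e(B,z)$ be the probability of (1) over $\theta_n$. It has a simple description. Distribute a total mass $\delta|C|$ over $C$ in the order of decreasing score, giving at most 1 to each element and equal amounts to tied elements. Then $v$ receives $e(C-v,v)$.

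For any bounded function $a(B,z)$, define its *mean* and its *leave-one-out average* by

$$
\bar a(B)=\int a(B,z)\,P(dz),\qquad \hat a(C)=\frac1{|C|}\sum_{v\in C}a(C-v,v).
$$

Thus $\bar e(B)$ is the probability of error given the training bag $B$, and

$$
\hat e(C)=\delta\quad\text{for every non-empty bag } C. \tag{2}
$$

Our positive results use no other property of rTCM.

## 3 Error-driven TCM

A *reacting teacher* is a function $a(B,z)$ with values in $[0,1]$. The training bag $B_1$ is empty. After the prediction at step $n$, either $y_n$ is disclosed and $B_{n+1}=B_n+z_n$, or it is never disclosed and $B_{n+1}=B_n$. Given $z_n$ and everything before step $n$, the probability of disclosure is $a(B_n,z_n)$. The decision may be correlated with $\theta_n$. Let $K_n$ be the number of labels disclosed in the first $n$ steps.

An rTCM is *error-driven* if a label is disclosed exactly when it makes an error. In this case $a=e$ and $K_n=\mathrm{Err}_n$.

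**Theorem 1** *For every error-driven rTCM, every $P$ and $\delta$, and all $1\le k\le n$,*

$$
\mathbb P\{\mathrm{Err}_n\ge k\}\le\mathbb P\{\mathrm{Bin}(n,\delta)\ge k\}. \tag{3}
$$

*More generally, let a reacting teacher satisfy $\hat a(C)\le\lambda_{|C|}$ for all non-empty $C$, where $\lambda_1,\lambda_2,\ldots\in[0,1]$. Then*

$$
\mathbb P\{K_n\ge k\}\le\mathbb P\bigl\{\mathrm{Bin}\bigl(n,(\lambda_1\cdots\lambda_k)^{1/k}\bigr)\ge k\bigr\}.
$$

A constant nonconformity measure gives equality in (3). The second statement turns a leave-one-out bound for any order-independent learning algorithm into a mistake bound for the same algorithm trained only on its mistakes. For example, (3) holds for deterministic TCM. With $2\delta\le1$ in place of $\delta$, it also holds for the jackknife+, whose leave-one-out error is at most $2\delta$ by the argument of [2].

The usual validity of TCM needs only exchangeability of $z_1,\ldots,z_n$, but that is not enough for (3). Let $(z_1,z_2,z_3)$ be a random ordering of the residues modulo 3, let $\delta=1/2$, and let $u+1$ be the stranger element of each bag $\{u,u+1\}$. An error at step 1 is then always followed by another one. Hence $\mathbb P\{\mathrm{Err}_3\ge2\}=\frac12+\frac18$, which exceeds the binomial value $\frac12$.

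Theorem 1 also covers teachers who miss some errors and confirm some correct predictions.

**Corollary 1** *Suppose the label is disclosed with probability $q_1$ after an error and with probability $q_0$ otherwise, using independent coin tosses. For every rTCM and $\gamma>0$:*

- *if $q_1>q_0$, then $\mathbb P\{\mathrm{Err}_n\ge(\delta+\gamma)n\}\le2\exp(-(q_1-q_0)^2\gamma^2n/2)$;*
- *if $q_1<q_0$, the same bound holds for $\mathbb P\{\mathrm{Err}_n\le(\delta-\gamma)n\}$.*

So a bias towards reporting errors can only lower their long-run frequency, and the opposite bias can only raise it.

Next we let the teacher check only the steps $n_1<n_2<\cdots$, fixed in advance. A label is disclosed exactly when an error is made at a checked step, but $\mathrm{Err}_n$ counts the errors at all steps. Put $n_0=0$ and $w_k=n_k-n_{k-1}$.

**Theorem 2** *Let the gaps $w_k$ be non-decreasing.*

- *If $n_{2k}/n_k\to2$, then $\limsup_n\mathrm{Err}_n/n\le\delta$ almost surely, for every rTCM, $P$ and $\delta$.*
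- *Otherwise, for every $\delta\le1/2$ there are $\mathbf Z$, $P$ and an rTCM such that $\limsup_n\mathrm{Err}_n/n>\delta$ almost surely.*

Gaps growing like a power of $\ln k$ are therefore harmless, whereas gaps $\lceil k^{0.01}\rceil$ are not. For a teacher who discloses every checked label, the theorem of [12] allows any growth with $n_k/n_{k-1}\to1$.

Finally, we return to a reacting teacher who is present at every step, and ask when the frequency of errors is exactly right. Let $\zeta_1,\zeta_2,\ldots$ be the disclosed examples in order, and let $C_j$ be the bag of the first $j$ of them. Define

$$
\Lambda_k=\sum_{j=1}^k\ln\frac{\hat a(C_j)}{\bar a(C_{j-1})}.
$$

The distribution of this sequence depends only on $a$ and $P$. As in [12], an rTCM is *calibrated in probability* under $P$ if $\mathrm{Err}_n/n\to\delta$ in probability for every $\delta$.

**Theorem 3** *Fix $P$ and a reacting teacher with $a\ge\beta$ for a constant $\beta>0$.*

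- *If $\Lambda_k/k\to0$ in probability, every rTCM is calibrated in probability under $P$.*
- *Otherwise, some rTCM is not.*

*In either case, every rTCM satisfies, almost surely,*

$$
\limsup_n\left|\frac{\mathrm{Err}_n}n-\delta\right|\le\frac1\beta\sqrt{\limsup_k\frac{\Lambda_k}{2k}}. \tag{4}
$$

In other words, a teacher is harmless exactly when leave-one-out cross-validation correctly estimates, in geometric mean, the teacher's own rate of disclosure.

Representativeness of the training set does not ensure this. Take two equiprobable labels, and let $a(B,z)$ be $1/2$ if the label of $z$ has a strict majority in $B$ and 1 otherwise. The difference $D$ between the label counts in $C_j$ is a positive recurrent Markov chain, so both label frequencies tend to $1/2$. But $\hat a(C_j)/\bar a(C_j)$ equals $4/3$ when $|D|=1$ and tends to 1 for every other fixed $D$. Hence $\Lambda_k/k$ has a positive limit.

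## 4 Proof of the binomial bound

Put $r_j=\bar a(C_{j-1})$. While the training bag is $C_{j-1}$, the steps are independent trials with probability of disclosure $r_j$. If $r_j=0$, almost surely nothing more is disclosed. Otherwise the waiting time $G_j\ge1$ is geometric with parameter $r_j$. The example $\zeta_j$ is independent of this waiting time and has density $a(C_{j-1},\cdot)/r_j$ with respect to $P$.

Let $A_k$ be the event that at least $k$ labels are ever disclosed. On $A_k$, given $\zeta_1,\ldots,\zeta_k$, the times $G_1,\ldots,G_k$ are independent and geometric with parameters $r_1,\ldots,r_k$.

We cannot control the individual $r_j$, but we can control their product. The first lemma combines the weighting used in Knuth's estimator of the size of a search tree [10] with the backward symmetrisation of [17].

**Lemma 1** *Let $h(B,z)\ge0$ be bounded, and suppose the leave-one-out average of $ah$ is at most $\lambda_j$ on all bags of size $j$. Then*

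$$
\mathbb E\Bigl(\mathbf 1_{A_k}\prod_{j=1}^k r_j\,h(C_{j-1},\zeta_j)\Bigr)\le\lambda_1\cdots\lambda_k.
$$

**Proof** Put

$$
J_i=\int\prod_{j=i}^k(ah)(C_{j-1},\zeta_j)\,P(d\zeta_1)\cdots P(d\zeta_k),\qquad J_{k+1}=1.
$$

On $A_k$, the sequence $(\zeta_1,\ldots,\zeta_k)$ has density $\prod_j a(C_{j-1},\zeta_j)/r_j$ on the set where all $r_j>0$. The expectation in the lemma is therefore at most $J_1$.

In $J_i$, the factors with $j>i$ are symmetric in $\zeta_1,\ldots,\zeta_i$. So the factor with $j=i$ can be replaced by its average over the permutations of these variables. This is the leave-one-out average of $ah$ on $C_i$, and hence $J_i\le\lambda_iJ_{i+1}$. ∎

The first part of the next lemma is a discrete counterpart of a comparison of exponential sums due to Bon and Păltănea [5].

**Lemma 2** *For $1\le k\le n$, let $\Phi(x)=\mathbb P\{\mathrm{Bin}(n,x^{1/k})\ge k\}$. Independent geometric variables with parameters $r_1,\ldots,r_k\in(0,1]$ satisfy*

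$$
\mathbb P\{G_1+\cdots+G_k\le n\}\le\Phi(r_1\cdots r_k).
$$

*The function $\Phi$ is increasing and concave on $[0,1]$, and $\Phi(0)=0$.*

**Proof** If $r_1r_2=p$ and $r_1+r_2=\sigma$, then

$$
\sum_m\mathbb P\{G_1+G_2\le m\}s^m=\frac{ps^2}{(1-s)D_\sigma},
$$

where

$$
D_\sigma=(1-(1-r_1)s)(1-(1-r_2)s)=(1-s)^2+\sigma s(1-s)+ps^2.
$$

Replace the two parameters by a pair in $(0,1]$ with the same product and with sum $\sigma'\le\sigma$. The series increases by $p(\sigma-\sigma')s^3/(D_\sigma D_{\sigma'})$, whose coefficients are non-negative. So $G_1+G_2$ becomes stochastically smaller.

Let $\rho$ be the geometric mean of all the parameters. Unless they are all equal, there are $r_i<\rho<r_j$. Replace these two by $\rho$ and $r_ir_j/\rho$. This preserves their product and lowers their sum by $(\rho-r_i)(r_j-\rho)/\rho$. After fewer than $k$ replacements all the parameters equal $\rho$, and the probability in question is $\Phi(\rho^k)$.

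Finally, $\Phi'(x)=\binom nk(1-x^{1/k})^{n-k}$ is non-negative and non-increasing. ∎

Now condition on the disclosed examples, and apply in turn Lemma 2, Jensen's inequality, and Lemma 1 with $h=1$:

$$
\mathbb P\{K_n\ge k\}\le\mathbb E\,\Phi(\mathbf 1_{A_k}r_1\cdots r_k)\le\Phi\bigl(\mathbb E(\mathbf 1_{A_k}r_1\cdots r_k)\bigr)\le\Phi(\lambda_1\cdots\lambda_k).
$$

Together with (2), this proves Theorem 1.

For Corollary 1, we have $a=q_0+(q_1-q_0)e$, so $\hat a$ is the constant $\lambda=q_0+(q_1-q_0)\delta$. Put

$$
M_n=q_0n+(q_1-q_0)\mathrm{Err}_n-K_n.
$$

Given the past and whether there is an error at step $n$, the increment $M_n-M_{n-1}$ has mean zero and lies in an interval of length 1. In each case of the corollary, the event considered implies

$$
(K_n-\lambda n)+M_n\ge|q_1-q_0|\gamma n.
$$

One of the two summands is then at least $|q_1-q_0|\gamma n/2$. Each possibility has probability at most $\exp(-(q_1-q_0)^2\gamma^2n/2)$, the first by Theorem 1 and Hoeffding's inequality, the second by the Hoeffding–Azuma inequality.

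## 5 Proof that $n_{2k}/n_k\to2$ is sufficient

Let $d_s=\bar e(B_{n_s})$. This is the conditional probability of error at each of the $w_s$ steps $n_{s-1}<n\le n_s$. Therefore

$$
\mathrm{Err}_{n_k}=\sum_{s\le k}w_sd_s+M_k, \tag{5}
$$

where $M_k$ is now a sum of $n_k$ martingale differences bounded by 1. In particular, $\mathbb EM_k^2\le n_k$, and $M_k=o(n_k)$ almost surely.

Restricted to the checked steps, the machine is an error-driven rTCM. By Theorem 1 and the Borel–Cantelli lemma, its frequency of errors on those steps has upper limit at most $\delta$. The martingale strong law then gives $\sum_{s\le k}d_s\le(\delta+o(1))k$ almost surely.

Since the gaps are non-decreasing,

$$
kw_{k+1}\le n_{2k}-n_k=(1+o(1))n_k.
$$

It follows that

$$
\sum_{s\le k}w_sd_s\le w_{k+1}\sum_{s\le k}d_s\le(\delta+o(1))n_k.
$$

It also follows that $w_{k+1}=o(n_k)$, so the resulting bound on (5) extends from the steps $n_k$ to all steps.

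## 6 Proof that $n_{2k}/n_k\to2$ is necessary

By Theorem 1, a machine can sustain an excess of errors on the checked steps only after an earlier deficit. We construct a machine that later recovers almost all of its deficit. It does so when the gaps are longer, so that each error at a checked step is accompanied by more unchecked ones.

We always have $2n_k\le n_{2k}\le2\sum_{s\le k}w_{2s}$. Hence $w_{2k}/w_k\to1$ would imply $n_{2k}/n_k\to2$. So there are $\eta\in(0,1)$ and an infinite set $\mathcal K$ such that

$$
w_k\le(1-\eta)w_{2k}\qquad(k\in\mathcal K). \tag{6}
$$

**An urn.** Let $L$ be a large integer and $c=L^2$. The urn starts at $(0,0)$. From a state $(i,j)$ it moves to $(i+1,j)$ with probability $\pi_0(i,j)$ and to $(i,j+1)$ with probability $\pi_1(i,j)$. The pair $(\pi_0,\pi_1)$ is:

- $(1,0)$ at $(i,i)$ and $(0,1)$ at $(i+1,i)$, for $0\le i<c$;
- $\bigl(\frac{i+1}{i+j+2},\frac{j+1}{i+j+2}\bigr)$ at $(c+i,c+j)$, for $i,j\ge0$ and $i+j<L$;
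- $(\frac12,\frac12)$ at all states whose coordinates sum to at least $2c+L$;
- $(0,0)$ at the remaining states, which the urn never visits.

Thus the urn alternates, then follows Pólya's rule, and then tosses a fair coin. Define

$$
I(i,j)=2i\,\pi_0(i-1,j)+2j\,\pi_1(i,j-1)\le2(i+j),
$$

omitting terms with a zero coefficient. Let $m\mu_m$ be the expectation of $I$ after $m$ moves.

Direct substitution gives $\mu_m=1+1/m$ for odd $m<2c$. It gives $\mu_m=1$ for even $m\le2c$ and for $m>2c+L$. After $2c+l$ moves, where $1\le l\le L$, the state is $(c+i,c+j)$ with $i+j=l$, and

$$
I=\frac{2(c+i)i+2(c+j)j}{l+1}\le\frac{2l(c+l)}{l+1}.
$$

Hence

$$
\mu_{2c+l}<1-\frac1{l+1}+\frac l{2c}\le1.
$$

Summing over $m$, we obtain

$$
\sum_m(\mu_m-1)\le1+\tfrac12\ln(2c)-\ln\frac{L+2}2+\tfrac12<3. \tag{7}
$$

Put

$$
\varphi(\tau)=\exp(-\tau)\sum_{m\ge1}(1-\mu_m)\frac{\tau^{m-1}}{(m-1)!}.
$$

Then $|\varphi|\le1$. After a Poisson number of moves with mean $\tau$, the expectation of $I$ is $\tau(1-\varphi(\tau))$.

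**Lemma 3** *There are $L$, $0<\tau_0<\tau_1$ and $\kappa\in(0,1]$, depending only on $\eta$, such that*

$$
\int_0^{\tau_1}W\varphi\,d\tau\ge\kappa\int_0^{\tau_1}W\,d\tau
$$

*for every positive non-decreasing $W$ on $(0,\tau_1]$ with $W(\tau_0/3)\le(1-\eta)W(\tau_0)$.*

**Proof** The non-zero coefficients of the polynomial $\exp(\tau)\varphi(\tau)$ are first negative and then positive. So $\varphi$ has a single positive zero $\tau_0$, is negative before it, and is positive after it.

A Poisson variable with mean $\tau\in[1,c]$ is odd with probability at least $1/3$. It is at least $2c$ with probability at most $\exp(-c/3)$. Therefore

$$
-\varphi(\tau)\ge\frac1{3\tau}-2\exp(-c/3)\qquad(1\le\tau\le c).
$$

For large $L$ this gives $\tau_0>c$ and $\eta\int_0^{\tau_0/3}(-\varphi)\ge4$. Fix such an $L$. By (7), $\int_0^\infty\varphi>-3$, so we can fix $\tau_1>\tau_0$ with $\int_0^{\tau_1}\varphi\ge-3$.

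Normalise $W(\tau_0)=1$ and put $H=\int_{\tau_0}^{\tau_1}(W-1)$. Let $\varphi_*>0$ be the minimum of $\varphi$ on the right half of $[\tau_0,\tau_1]$. The function $(W-1)\varphi$ is non-negative everywhere. Its integral over $(0,\tau_0/3]$ is at least 4, and its integral over that right half is at least $\varphi_*H/2$. Thus

$$
\int_0^{\tau_1}W\varphi\ge1+\varphi_*H/2,\qquad\int_0^{\tau_1}W\le\tau_1+H.
$$

Take $\kappa=\min(1/\tau_1,\varphi_*/2)$. ∎

**The machine.** Fix $\delta\le1/2$ and put $\varepsilon=\delta\kappa/16$. The object space is a single point. An example is a sequence $(b,u_0,u_1,u_2,\ldots)$ of independent coordinates. The $u_i$ are uniform in $[0,1)$, and $b\in\{0,1\}$ equals 1 with probability $\varepsilon$. Call the example *special* if $b=1$ and *ordinary* otherwise.

We will choose integers $0=T_0<T_1<\cdots$ and $R_1,R_2,\ldots$ inductively. A bag $C$ with $T_{i-1}<|C|\le T_i$ is scored using $R=R_i$, as follows.

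Divide $[0,1)$ into $2R$ equal cells and group them into $R$ ordered pairs. The *state* of a pair in a bag consists of the numbers of special examples whose coordinate $u_0$ lies in each of its two cells. For a special example $v$, let $\pi(B,v)$ be $\pi_0$ or $\pi_1$, according to the cell of $v$, evaluated at the state of its pair in $B$. Call a special $v\in C$ *open* if

$$
u_{|C|}(v)<2\delta\,\pi(C-v,v).
$$

Call $C$ *light* if at most $3\varepsilon|C|$ of its elements are special. In a light bag, open examples have score 2, ordinary examples score 1, and the others score 0. In any other bag all scores are equal.

Suppose the training bag $B$ has $V$ special and $U$ ordinary examples. If $B+z$ is not light, then $e(B,z)=\delta$. If it is light and $z$ is special, then $e(B,z)$ is 1 or 0 according as $z$ is open or not. If it is light and $z$ is ordinary, then

$$
e(B,z)=\frac{\delta(U+V+1)-N}{U+1}=\delta+\frac{\delta V-N}{U+1}. \tag{8}
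$$

Here $N$ is the number of open examples in $B+z$, which is the same for all ordinary $z$. The value (8) is within $4\varepsilon$ of $\delta$.

Consequently, whatever the $T_i$ and $R_i$ are, each check adds a special example with conditional probability at most $\varepsilon\delta$. It adds an ordinary example with conditional probability within $4.5\varepsilon$ of $\delta$.

**One stage.** Suppose the stages before the $i$th have been chosen. For $k\in\mathcal K$, try

$$
R_i=R=\lceil2k\varepsilon\delta/\tau_0\rceil,\qquad T_i=T=\lceil\tau_1R/(\varepsilon\delta)\rceil.
$$

The first $n_T$ steps involve only bags of size at most $T$, so later stages do not affect them. Let $k\to\infty$ in $\mathcal K$. Write $V_s,U_s,N_s$ for the counts at the $s$th check, and put $\tau(s)=\varepsilon\delta s/R$. Below, random $o(\cdot)$ terms are in probability, with bounds uniform in $s$.

By the Hoeffding–Azuma inequality and a union bound, with probability tending to 1,

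$$
V_s+1\le2\varepsilon\delta s,\qquad|U_s+1-\delta s|\le5\varepsilon s\qquad\text{for all }\sqrt R<s\le T. \tag{9}
$$

For large $R$, these inequalities imply that the augmented bag at the $s$th check is light and has size greater than $T_{i-1}$, whatever the new example is.

Call a pair of cells *clean* if its state is $(0,0)$ after $\lfloor\sqrt R\rfloor$ checks. At most $\sqrt R$ pairs are not clean. Until (9) is violated, each check adds a special example to any given pair with probability at most $\varepsilon\delta/R$. Up to that time, the pairs that are not clean therefore hold $O(\sqrt R)$ special examples in expectation.

For a clean pair this probability is exactly $\varepsilon\delta/R$, and the cell is chosen according to $(\pi_0,\pi_1)$. Until (9) is violated, we can therefore identify the clean pairs with independent copies of the urn, of which at most one moves at each check, each with probability $\varepsilon\delta/R$.

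In this system of urns, consider the numbers of moves made by any two urns before the $s$th check. They have bounded fourth moments. Their joint distribution is within $O(R^{-1/2})$ in total variation of that of two independent Poisson variables with mean $\tau(s)$. Since $I$ is at most twice the number of moves, Chebyshev's inequality gives

$$
V_s=R\tau(s)+o(R),\qquad\sum_{\text{pairs}}I=R\tau(s)\bigl(1-\varphi(\tau(s))\bigr)+o(R). \tag{10}
$$

When the training bag $B$ first reaches size $m-1$, no decision has used any coordinate $u_m$. Given the decisions so far and all the other coordinates, $N$ is thus a sum of independent indicators with total mean

$$
\sum_{v\in B\text{ special}}2\delta\,\pi(B-v,v)=\delta\sum_{\text{pairs}}I.
$$

Moreover, $N$ stays the same until the bag changes. By Hoeffding's inequality and a union bound over $T_{i-1}<m\le T$, with probability tending to 1 each of these values of $N$ is within $R^{2/3}$ of its mean. Combining this with (10),

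$$
\delta V_s-N_s=\varepsilon\delta^2s\,\varphi(\tau(s))+o(R).
$$

A new special example is open with probability $\delta+o(1)$, since almost all pairs are clean. Substituting into (8) and using (9), we find, for each fixed $\gamma>0$,

$$
\bigl|d_s-\delta-\varepsilon\delta\,\varphi(\tau(s))\bigr|\le8\varepsilon^2+o(1)\qquad(\gamma T\le s\le T). \tag{11}
$$

It remains to average over $s$ with the weights $w_s$. Put $W(\tau)=w_{\lceil T\tau/\tau_1\rceil}$. For large $k$ we have $W(\tau_0)\ge w_{2k}$ and $W(\tau_0/3)\le w_k$. By (6), Lemma 3 and the uniform continuity of $\varphi$,

$$
\frac1{n_T}\sum_{s\le T}w_s\varphi(\tau(s))\ge\kappa-o(1).
$$

The indices $s<\gamma T$ carry at most a fraction $\gamma$ of the weight, and $\gamma$ is arbitrary. The $o(1)$ terms in (11) can be taken bounded, so their weighted average tends to zero in mean. From (5), whose martingale term does not require any condition on the gaps, we conclude that

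$$
\frac{\mathrm{Err}_{n_T}}{n_T}\ge\delta+\varepsilon\delta\kappa-8\varepsilon^2-o(1)=\delta+\frac{\varepsilon\delta\kappa}2-o(1).
$$

Choose $k\in\mathcal K$ so large that $\mathrm{Err}_{n_T}/n_T\ge\delta+\varepsilon\delta\kappa/3$ with probability at least $1-2^{-i}$. This defines the $i$th stage. By the Borel–Cantelli lemma, almost surely this inequality holds at all but finitely many stages. Theorem 2 is proved.

## 7 Proof that $\Lambda_k/k\to0$ is sufficient

We compare a forward martingale with a backward one, as is done for i.i.d. training sets in [1] and, through the ghost, in [12]. The quantity $\Lambda_k$ pays for the change of direction. It plays the part of the dissipated work in Jarzynski's identity [9].

Put

$$
\xi(B,z)=\frac{e(B,z)-\delta}{a(B,z)},\qquad S_k=\sum_{j=1}^k\xi(C_{j-1},\zeta_j).
$$

Given the past and $z_n$, the $n$th increment of $\mathrm{Err}_n-\delta n-S_{K_n}$ has mean $e-\delta-a\xi=0$. These increments are bounded, so almost surely

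$$
\mathrm{Err}_n-\delta n=S_{K_n}+o(n). \tag{12}
$$

Choose $v\in C$ with probability proportional to $a(C-v,v)$. By (2), $\xi(C-v,v)$ has mean zero, and it lies in an interval of length $1/\beta$. For real $t$, put

$$
h(B,z)=\frac{\exp(t\xi(B,z))}{\hat a(B+z)}.
$$

Hoeffding's lemma bounds the leave-one-out average of $ah$ by $\exp(t^2/(8\beta^2))$. Since $A_k$ now has probability 1, Lemma 1 gives

$$
\mathbb E\exp(tS_k-\Lambda_k)\le\exp\bigl(kt^2/(8\beta^2)\bigr). \tag{13}
$$

Apply Markov's inequality and the Borel–Cantelli lemma to $t$ and $-t$. For each rational $t>0$, almost surely, for all large $k$,

$$
\frac{|S_k|}k\le\frac{\Lambda_k+2\ln k}{tk}+\frac t{8\beta^2}.
$$

Taking $t=0$ in (13) shows in the same way that $\liminf\Lambda_k/k\ge0$. Optimising over $t$, and using (12) with $K_n\le n$ and $K_n\to\infty$, proves (4).

If $\Lambda_k/k\to0$ in probability, the last display shows that $S_k/k\to0$ in probability. For a sequence with bounded increments, this implies $\max_{k\le n}|S_k|/n\to0$ in probability: it suffices to check a finite grid of spacing $\gamma n$ and let $\gamma\to0$. Calibration now follows from (12).

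## 8 Proof that $\Lambda_k/k\to0$ is necessary

Define functions on bags recursively by

$$
f(\varnothing)=1,\qquad g(B)=\frac{f(B)}{\bar a(B)},\qquad f(C)=\frac1{|C|}\sum_{v\in C}a(C-v,v)\,g(C-v). \tag{14}
$$

On bags of size $j$, the function $f$ is the symmetrised density of $(\zeta_1,\ldots,\zeta_j)$ with respect to $P^j$. In particular, $f\le g$ and $\int g\,dP^j\le1/\beta$.

Consider the rTCM with $\alpha(C,v)=g(C-v)$ at level $\delta=1/2$. We assume that $\mathrm{Err}_n/n\to1/2$ in probability and deduce that $\Lambda_k/k\to0$.

**Calibration makes $g$ insensitive to replacing one example.** By (12) and the grid argument above, $\max_{m\le n}|S_{K_m}|/n\to0$ in probability. Also, $K_n\ge\beta n/2$ with probability tending to 1. Hence $S_k/k\to0$ in probability and, being bounded, in mean.

Let $\tilde g(C)$ be the average of $g(C-v)$ over $v\in C$, and put

$$
\Delta_j=\int\frac1{j+1}\sum_{v\in C}|g(C-v)-\tilde g(C)|\,dP^{j+1}.
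$$

For each $C$ there is a threshold $\nu$ such that $e(C-v,v)$ is 1 when $g(C-v)>\nu$ and 0 when $g(C-v)<\nu$. By (2),

$$
\sum_{v\in C}g(C-v)\bigl(e(C-v,v)-\tfrac12\bigr)=\frac12\sum_{v\in C}|g(C-v)-\nu|\ge\frac14\sum_{v\in C}|g(C-v)-\tilde g(C)|.
$$

Symmetrising the integral, we obtain

$$
\mathbb E\,\xi(C_j,\zeta_{j+1})=\int g(B)\bigl(e(B,z)-\tfrac12\bigr)\,dP^{j+1}\ge\frac{\Delta_j}4.
$$

Therefore

$$
\Delta_0+\cdots+\Delta_{k-1}=o(k). \tag{15}
$$

**Insensitivity bounds the growth of $\Lambda_k$.** We work in $L^1(P^\infty)$, with norm $\|\cdot\|$. Write $f_j$, $g_j$, $\tilde g_j$ and $\rho_j$ for the values of $f$, $g$, $\tilde g$ and $\hat a/\bar a$ on the bag of the first $j$ coordinates. Then $\beta\le\rho_j\le1/\beta$ and $\|g_j-\tilde g_{j+1}\|=\Delta_j$. The recursion (14) gives $\|g_{j+1}-\rho_{j+1}\tilde g_{j+1}\|\le\Delta_j/\beta$, and so

$$
\|g_{j+1}-\rho_{j+1}g_j\|\le2\Delta_j/\beta.
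$$

Fix $l\ge1$. Put $\Pi=\rho_{j+1}\cdots\rho_{j+l}$ and $D_j=\Delta_j+\cdots+\Delta_{j+l}$. In what follows, the constants in $O(\cdot)$ depend only on $l$ and $\beta$. Iterating the last inequality gives $\|g_{j+l}-\Pi g_j\|=O(D_j)$.

Replacing one argument of $g_{j+l}$ by an independent copy changes it by at most $2\Delta_{j+l}$ in norm. Indeed, both versions are within $\Delta_{j+l}$ of the value of $\tilde g$ on the bag containing both copies. Let $G$ be the integral of $g_{j+l}$ over its last $l$ arguments. Replacing these arguments one at a time gives $\|g_{j+l}-G\|\le2l\Delta_{j+l}$. Thus

$$
\|\Pi g_j-G\|=O(D_j).
$$

Let $q$ be the conditional density of $(\zeta_{j+1},\ldots,\zeta_{j+l})$ given $C_j$. It is at most $\beta^{-l}$, and its integral over the last $l$ coordinates is 1. Evaluating $\Pi$ on the disclosed examples, we get

$$
\mathbb E\,\Pi=\int\Pi f_j\,q\,dP^{j+l}\le\int Gq\,dP^{j+l}+O(D_j)\le\frac1\beta+O(D_j).
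$$

On the disclosed examples, $\ln\Pi$ differs from $\Lambda_{j+l}-\Lambda_j$ by $\ln(\bar a(C_j)/\bar a(C_{j+l}))$, which is at most $\ln(1/\beta)$ in absolute value. Jensen's inequality now gives

$$
\mathbb E(\Lambda_{j+l}-\Lambda_j)\le2\ln(1/\beta)+O(D_j).
$$

Sum this over $j<k$. The increments of $\Lambda$ are bounded, so the left-hand sides add up to $l\,\mathbb E\Lambda_k+O(1)$. By (15),

$$
\limsup_k\frac{\mathbb E\Lambda_k}k\le\frac{2\ln(1/\beta)}l,
$$

and $l$ is arbitrary. On the other hand, (13) with $t=0$ shows that the negative part of $\Lambda_k$ has expectation at most 1. Hence $\mathbb E|\Lambda_k|=o(k)$, which completes the proof of Theorem 3.
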